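# The Optimal Stochastic Complexity of Stationarity for Star-Convex and Quasar-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

With stochastic gradients, finding an $\varepsilon$-stationary point costs $\tilde\Theta(\varepsilon^{-2})$ samples for smooth convex functions and $\Theta(\varepsilon^{-4})$ for general smooth functions. For quasar-convex functions, Jin (2020) proved an $O(\varepsilon^{-8/3})$ bound. He asked whether it is optimal, and whether his bounds depend optimally on the quasar-convexity constant. We answer both questions affirmatively in the stochastic setting, against all randomized methods. The exponent $8/3$ is necessary already for star-convex functions. Under strong quasar-convexity, the convex cost must be multiplied by the square root of the condition number.

The proof passes through the parametric assumption of Riabinin, Khaled and Richtárik (2025), which allows an additive slack. We build a hard function with small slack, then cancel the slack with a quadratic term weak enough to be concealed by the noise. The same argument determines the complexity for every value of the slack, and for mean-squared smooth oracles.

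## 1 Introduction

Many guarantees for stochastic gradient descent (SGD) use convexity only between the current iterate and a minimizer. They therefore extend to star-convex functions, quasar-convex functions (Hardt et al., 2018; Hinder et al., 2020), and functions with the aiming property (Liu et al., 2023). The fastest methods for making the *gradient* small are an exception. They repeatedly add regularizers (Allen-Zhu, 2018; Foster et al., 2019), and a regularizer moves the minimizer away from the only point about which anything is assumed. We show that no other technique can recover their rate.

**Problem statement.** Let $f(x)=\mathrm E[f_\xi(x)]$ on $\mathbb R^d$. Starting from $x^0=0$, we seek a random point $\hat x$ with
$$\mathrm E\|\nabla f(\hat x)\|\le\varepsilon .$$
In each *round*, a method chooses two points simultaneously. A fresh $\xi$ is drawn, and the method receives $f$, $f_\xi$ and $\nabla f_\xi$ at both points. Methods may be randomized, may query anywhere, and know all the parameters below.

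**The parametric assumption.** We work under three conditions.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f$ attains its minimum $f^\star$ on a set $S$.

**Assumption 1.2.** There are a nonempty closed set $\tilde S\subseteq S$ with $\operatorname{dist}(0,\tilde S)\le R$ and constants $c_1\in(0,1]$, $c_2\ge0$, $\mu\ge0$ such that every $x$ has a nearest point $x_p\in\tilde S$ with
$$\langle\nabla f(x),x-x_p\rangle\ge c_1\Big(f(x)-f^\star+\frac\mu2\|x-x_p\|^2\Big)-c_2 .$$

**Assumption 1.3.** For all $x$, $\mathrm E\nabla f_\xi(x)=\nabla f(x)$ and $\mathrm E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

Assumption 1.2 is due to Riabinin et al. (2025), here with the progress functions of their Examples 1 and 2. We call $c_2$ the *slack*. When $\tilde S$ is a point and $c_2=0$, the assumption is quasar-convexity, or strong quasar-convexity if $\mu>0$. Star-convexity is the further case $c_1=1$.

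Let $N(\varepsilon)$ be the least number of rounds that suffices, in every dimension, for all instances satisfying these assumptions. Define $N_{\rm val}(\varepsilon)$ likewise for the goal $\mathrm E f(\hat x)-f^\star\le\varepsilon$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. "Small $\varepsilon$" means below a threshold that depends only on $L,R,\sigma,c_1,\mu$.

**Our contributions.** Jin (2020) bounded $N$ and $N_{\rm val}$ from above for quasar-convex and strongly quasar-convex functions. His Section 6 leaves open whether the stationarity bounds are optimal and whether the dependence on $c_1$ can be improved.

- We prove matching lower bounds for all four of his stochastic results on smooth functions (Theorems 2.2, 2.4 and 2.5).
- We determine how the complexity moves from $\varepsilon^{-8/3}$ to $\varepsilon^{-4}$ as the slack grows (Theorem 2.2).
- We find the optimal rate when variance reduction is available (Theorem 2.6).

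The lower bounds use functions with a unique minimizer. The upper bounds allow any $\tilde S$.

### 1.1 Brief literature review

**Stationary points.** The $O(\varepsilon^{-4})$ rate of SGD (Ghadimi and Lan, 2013) is optimal for general smooth functions (Arjevani et al., 2023). For convex functions the noise term is $\sigma^2/\varepsilon^2$ up to logarithms (Allen-Zhu, 2018; Foster et al., 2019). To our knowledge, this was also the best lower bound on the noise term for quasar-convex functions. Reducing the function value first and the gradient afterwards goes back to Nesterov (2012). Its stochastic form is due to Allen-Zhu (2018) and Jin (2020), and our upper bounds are routine extensions of it.

**One-point conditions.** Hinder et al. (2020) determined the deterministic complexity of minimizing quasar-convex functions up to a logarithm. Upper bounds on function values in stochastic settings appear in Gower et al. (2021), Fu et al. (2023), and Gbaguidi and Hermant (2026). Riabinin et al. (2025) prove convergence results under their assumption and do not study lower bounds.

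**Lower-bound techniques.** Our chain modifies that of Carmon et al. (2020) so that its negative gradient points toward a minimizer, a property it shares with the chain of Hinder et al. (2020). Concealing the next link by Bernoulli noise behind a smooth gate is due to Arjevani et al. (2023). The random rotation follows that paper and Woodworth and Srebro (2017). Zhang et al. (2026) lift such chains to minimax problems by a different construction. The new step here is to remove the slack and to conceal the term that removes it.

## 2 Main Theory & Results

We begin with the role of the slack, then state the bounds and apply them to particular classes. All proofs are in the appendix.

### 2.1 Discussion of Assumption 1.2

The slack connects quasar-convex functions to functions on which stationarity is hard. Suppose $\langle\nabla G(x),x-x^\star\rangle\ge0$ and $0\le G\le\Delta$, with $G(x^\star)=0$. Then $G$ satisfies Assumption 1.2 with $c_2=c_1\Delta$, however intricate its landscape. The next lemma exchanges this slack for a weak quadratic.

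Throughout, $\theta:\mathbb R\to[0,1]$ is a fixed nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The letter $C$ denotes universal constants.

**Lemma 2.1 (Removing the slack).** *Let $G\ge0$ be $L_0$-smooth with $G(x^\star)=0$, and suppose $\langle\nabla G(x),x-x^\star\rangle\ge c_1G(x)-c_2$ for all $x$. For $r,\lambda>0$ put*
$$\tilde f(x)=\theta\Big(\frac{4\|x-x^\star\|}{r}\Big)G(x)+\frac\lambda2\|x-x^\star\|^2 .$$
*Then $\tilde f$ is $(CL_0+\lambda)$-smooth. It satisfies the inequality of Assumption 1.2 with $\tilde S=\{x^\star\}$, the same $c_1$, $\mu=\lambda/(2c_1)$, and slack $(c_2-\lambda r^2/64)_+$.*

**Role of the parameters.** An informal count explains the exponent. A chain with $n$ links has height $\Delta\approx n\varepsilon^2/L$ and takes about $n\sigma^2/\varepsilon^2$ rounds to traverse. With $r\approx R$, Lemma 2.1 cancels its slack using $\lambda\approx c_1\Delta/R^2$.

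An exact gradient of the quadratic would reveal $x^\star$ at once. However, its informative part $-\lambda x^\star$ has norm only about $c_1\Delta/R$, so noise can conceal it for $\sigma^2R^2/(c_1\Delta)^2$ rounds. The two times agree when $n\approx(LR/(c_1\varepsilon))^{2/3}$.

### 2.2 Main Complexity Theorem

Below, $c_0\in(0,1)$ is a sufficiently small universal constant.

**Theorem 2.2.** *Let $\mu=0$ and $\varepsilon\le c_0\min\{\sigma,LR\}$. Then*
$$N(\varepsilon)\gtrsim\frac{\sigma^2}{\varepsilon^2}\,\min\left\{\Big(\frac{LR}{\varepsilon}\Big)^2,\ \Big(\frac{LR}{c_1\varepsilon}\Big)^{2/3}+\frac{Lc_2}{c_1\varepsilon^2}\right\}.$$
*If also $\varepsilon^2\le c_1\sigma^3/(3LR)$, the reverse inequality holds. It is attained by at most two consecutive runs of constant-stepsize SGD.*

**Corollary 2.3.** *If $\mu=c_2=0$, then for small $\varepsilon$,*
$$N(\varepsilon)\asymp\sigma^2\Big(\frac{LR}{c_1}\Big)^{2/3}\varepsilon^{-8/3}.$$

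**Theorem 2.4.** *If $c_2=0$ and $0<\mu\le c_0L$, then for small $\varepsilon$,*
$$N(\varepsilon)\asymp\frac1{c_1}\sqrt{\frac L\mu}\;\frac{\sigma^2}{\varepsilon^2}.$$
*The upper bound holds for all $0<\mu\le L$.*

**Theorem 2.5.** *Let $c_2=0$ and let $\varepsilon$ be small. Then*
$$N_{\rm val}(\varepsilon)\asymp\frac{\sigma^2R^2}{c_1^2\varepsilon^2}\quad\text{if }\mu=0,\qquad N_{\rm val}(\varepsilon)\asymp\frac{\sigma^2}{c_1^2\mu\varepsilon}\quad\text{if }0<\mu\le c_0L .$$

These results concern dimension-free complexity under bounded variance. The hard instances have dimension polynomial in $1/\varepsilon$. We claim matching bounds only in the stated ranges, where noise dominates.

#### 2.2.1 Special Cases

Table 1 compares the zero-slack results with the convex rates. When $c_1=1$, one-point convexity is as good as convexity for function values, but polynomially worse for gradients.

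*Table 1. Leading terms for small $\varepsilon$ and $c_2=0$.*

| Goal | $\mu$ | (Strongly) convex | (Strongly) quasar-convex, tight |
|---|---|---|---|
| gradient | $0$ | $\tilde O(\sigma^2/\varepsilon^2)$ | $\sigma^2(LR/c_1)^{2/3}\varepsilon^{-8/3}$ |
| gradient | $>0$ | $\tilde O(\sigma^2/\varepsilon^2)$ | $c_1^{-1}\sqrt{L/\mu}\,\sigma^2/\varepsilon^2$ |
| value | $0$ | $O(\sigma^2R^2/\varepsilon^2)$ | $c_1^{-2}\sigma^2R^2/\varepsilon^2$ |
| value | $>0$ | $O(\sigma^2/(\mu\varepsilon))$ | $c_1^{-2}\sigma^2/(\mu\varepsilon)$ |

### 2.3 Examples of function classes

***Example 1.*** Let $\tilde S=S$ and $\mu=c_2=0$. This is the aiming condition of Liu et al. (2023), imposed globally. Our hard functions have a unique minimizer, so Corollary 2.3 gives the exact order for this class too.

***Example 2.*** Let $\mu=0$ and $c_2>0$. By Theorem 2.2, the slack is harmless while $c_2\lesssim(c_1R^2\varepsilon^4/L)^{1/3}$. For fixed $c_2$ and $\varepsilon\to0$, the complexity is of order $L\sigma^2\varepsilon^{-4}\min\{LR^2,c_2/c_1\}$. Thus any fixed slack eventually restores the general nonconvex exponent.

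***Example 3.*** Consider the restricted secant inequality $\langle\nabla f(x),x-x_p\rangle\ge\nu\|x-x_p\|^2$ (Zhang and Yin, 2013), with $0<\nu\le c_0L/2$. Since $f(x)-f^\star\le\frac L2\|x-x_p\|^2$, it implies Assumption 1.2 with $(c_1,c_2,\mu)=(\nu/L,0,L)$. Conversely, it is implied by Assumption 1.2 with $(c_1,c_2,\mu)=(2\nu/(c_0L),0,c_0L)$. By Theorem 2.4, its complexity for small $\varepsilon$ is
$$\Theta\Big(\frac L\nu\cdot\frac{\sigma^2}{\varepsilon^2}\Big).$$
Up to logarithms, this exceeds the strongly convex cost by a full condition number.

### 2.4 Extension to the mean-squared smooth setting

Variance reduction applies under the additional condition
$$\mathrm E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le L^2\|x-y\|^2\quad\text{for all }x,y. \tag{1}$$
It restores the exponent $2$. The dependence on $R$ remains polynomial, whereas it is polylogarithmic for convex functions.

**Theorem 2.6.** *Let $\mu=c_2=0$ and $\sigma\le\sqrt{c_1}\,LR/128$. For small $\varepsilon$, the complexity over instances that also satisfy (1) is*
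$$\Theta\left(\Big(\frac{LR}{c_1\sigma}\Big)^{2/3}\frac{\sigma^2}{\varepsilon^2}\right).$$

## 3 Impact Statement

This work proves complexity bounds. It involves no data, experiments or deployed systems.

# Appendix

## A Proofs from Section 2.1

**Proof of Lemma 2.1.** Write $\rho=\|x-x^\star\|$ and $\vartheta(x)=\theta(4\rho/r)$. The gradient and Hessian of $\vartheta$ are bounded by $C/r$ and $C/r^2$, and vanish for $\rho\ge r/2$. For $\rho\le r/2$ we have $G\le L_0r^2$ and $\|\nabla G\|\le L_0r$. The product rule gives the smoothness claim.

Since $G\ge0$ and $\langle\nabla\vartheta,x-x^\star\rangle\ge0$,
$$\langle\nabla\tilde f,x-x^\star\rangle\ge\vartheta(c_1G-c_2)+\lambda\rho^2 .$$
Also $c_1\tilde f\le c_1\vartheta G+\lambda\rho^2/2$. Hence
$$\langle\nabla\tilde f,x-x^\star\rangle-c_1\tilde f-\frac\lambda4\rho^2\ \ge\ \frac\lambda4\rho^2-\vartheta c_2 .$$
If $\rho\le r/4$, then $\vartheta=0$ and the right side is nonnegative. Otherwise it is at least $\lambda r^2/64-c_2$. Finally, $\min\tilde f=0$ and $\lambda/4=c_1\mu/2$. ∎

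## B Proofs from Section 2.2

### B.1 A chain with small slack

Define
$$\Psi(t)=1-\theta(4|t|),\qquad \Phi(t)=\frac1{1+t^2},\qquad h(t)=\int_0^{|t|}\theta(\tau-1)\,d\tau .$$
Thus $\Psi=1$ for $|t|\le1/4$ and $\Psi=0$ for $|t|\ge1/2$. The function $h$ is convex, vanishes for $|t|\le2$, and has $|h'|=1$ for $|t|\ge3$. For $s\in\mathbb R^n$, with the convention $s_0=0$, let
$$F(s)=\sum_{i=1}^n\big[1-\Psi(s_{i-1})\Phi(s_i)+h(s_i)\big].$$
The part of $F$ that the noise will conceal is
$$D(s)=\sum_{i=1}^n\big[1-\theta(200\,w_i(s))\big]\Psi(s_{i-1})\big(\Phi(1)-\Phi(s_i)\big),\qquad w_i(s)=\sum_{l\ge i}\big(|s_l-1|-\tfrac14\big)_+^2 .$$

**Lemma B.1.**

1. *$F\ge0=F(0)$, $F$ is $C$-smooth, and $\|\nabla F\|\le C\sqrt n$.*
2. *$\langle\nabla F(s),s\rangle\ge(F(s)-n)_+\ge c_1F(s)-c_1n$.*
3. *If $|s_n|>1/4$, then $\|\nabla F(s)\|\ge1/20$.*
4. *$|D|\le C$, $\|\nabla D\|\le C$, and $D$ is $C$-smooth.*
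5. *Let $0\le j<n$ and $|s_l-1|<1/4$ for all $l>j$. Then $\partial_lF(s)=\partial_lD(s)=0$ for $l>j+1$, and $\partial_{j+1}(F-D)(s)=0$.*

*Proof.* We have
$$\partial_iF=-\Psi(s_{i-1})\Phi'(s_i)-\Psi'(s_i)\Phi(s_{i+1})+h'(s_i),$$
where the middle term is absent for $i=n$. The partial derivatives are bounded, and the Hessian is tridiagonal with bounded entries. Each summand of $F$ is nonnegative and vanishes at $0$. This proves item 1.

Each of the three terms of $\partial_iF$ is zero or has the sign of $s_i$. By convexity of $h$,
$$\langle\nabla F,s\rangle\ge\sum_is_ih'(s_i)\ge\sum_ih(s_i)\ge(F-n)_+ ,$$
which gives item 2.

For item 3, take the first $i$ with $|s_i|>1/4$. Then $\Psi(s_{i-1})=1$, so $|\partial_iF|\ge|\Phi'(s_i)|+|h'(s_i)|$. The first term is at least $0.06$ if $|s_i|\le3$. Otherwise the second equals $1$.

For item 4, note that $\|\nabla w_i\|=2\sqrt{w_i}$ and $\nabla w_i$ is $2$-Lipschitz. The $i$-th summand of $D$ vanishes unless $w_i\le1/100$, so it satisfies all three bounds. Its support lies in
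$$\{|s_{i-1}|\le1/2,\ s_l\ge0.65\text{ for all }l\ge i\}.$$
These closed sets are pairwise disjoint, so the bounds pass to the sum.

On the open set in item 5, $\Psi(s_l)=h(s_l)=0$ for $l>j$, and these coordinates do not contribute to any $w_i$. Only the summands with index $j+1$ depend on them. In $F$ and $D$ these summands are $1-\Psi(s_j)\Phi(s_{j+1})$ and $\Psi(s_j)(\Phi(1)-\Phi(s_{j+1}))$. Their difference does not depend on $s_{j+1}$. ∎

### B.2 Hidden directions

**Lemma B.2.** *Let $U=(u_1,\dots,u_m)$ be a uniformly random orthonormal frame in $\mathbb R^d$, and fix $0=j_0\le j_1\le\dots\le j_T\le m$. A deterministic player chooses $x_1,\dots,x_T$ in turn. After choosing $x_t$, it observes $U^\top x_t$ and $u_1,\dots,u_{j_t}$. If $0<\beta\le1/2$ and $d\ge T+m+4Tm/\beta^2$, then with probability at least $3/4$,*
$$|\langle u_i,x_t\rangle|\le2\beta\|x_t\|\quad\text{for all }t\text{ and all }i>j_{t-1}.$$

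*Proof.* Let $W_t=\operatorname{span}(x_1,\dots,x_t,u_1,\dots,u_{j_t})$. We claim that, given the first $t$ observations, the law of $U$ is invariant under orthogonal maps fixing $W_t$ pointwise.

This holds for $t=0$. Given $t-1$ observations, $x_t$ is determined, and by induction the law is invariant under the compact group fixing $W_{t-1}+\mathbb Rx_t$. Conditioning on the invariant quantity $U^\top x_t$ preserves this invariance. Conditioning next on the new columns, which transform equivariantly, leaves invariance under their stabilizer. This proves the claim.

Let $e_t$ be the normalized component of $x_t$ orthogonal to $W_{t-1}$, or $0$ if that component vanishes. The nonzero $e_t$ are orthonormal. By the claim, $\mathrm E\langle u_i,e_t\rangle^2\le1/(d-T-m)$. Markov's inequality then gives $\sum_{i,t}\langle u_i,e_t\rangle^2\le\beta^2$ with probability at least $3/4$.

On this event, write $x_t=e+u$ with $e\in\operatorname{span}(e_1,\dots,e_t)$ and $u\in\operatorname{span}(u_1,\dots,u_{j_{t-1}})$. Then
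$$\|x_t\|^2\ge\|e\|^2-2\beta\|e\|\|u\|+\|u\|^2\ge(1-\beta^2)\|e\|^2 .$$
For $i>j_{t-1}$ we get $|\langle u_i,x_t\rangle|=|\langle u_i,e\rangle|\le\beta\|e\|\le2\beta\|x_t\|$. ∎

### B.3 The hard instance

**Proposition B.3.** *There is a universal $\ell\ge1$ with the following property. Let $n\ge1$ be an integer, $r\ge\sqrt n$, $\delta>0$ and $0<\alpha\le\sigma/\ell$. In some dimension there is a family of instances satisfying Assumption 1.3 such that:*

1. *Each $f$ is $(\ell\alpha/\delta)$-smooth, and (1) holds with $\sigma/\delta$ in place of $L$.*
2. *Each $f$ has a unique minimizer, of norm at most $2r\delta$. It satisfies the inequality of Assumption 1.2 with the given $c_1$ and*
$$\mu=\frac{\alpha}{2c_1\delta r\sqrt n},\qquad c_2=\alpha\delta\Big(c_1n-\frac r{64\sqrt n}\Big)_+ .$$
3. *For every method using at most $n\sigma^2/(16\ell^2\alpha^2)$ rounds, some instance has*
$$\mathrm E\|\nabla f(\hat x)\|\ge\frac\alpha{40}\quad\text{and}\quad\mathrm Ef(\hat x)-f^\star\ge\frac{\alpha\delta n}{12}.$$

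*Proof.* The rescaling $f_\xi\mapsto\alpha\delta f_\xi(\cdot/\delta)$ reduces the claim to $\alpha=\delta=1$. Set
$$p=\frac{\ell^2}{\sigma^2},\qquad q=\frac pn,\qquad\lambda=\frac1{r\sqrt n}.$$
All three are at most $1$.

**Construction.** For an orthonormal frame $U=(u_1,\dots,u_{n+1})$, put
$$x^\star=-(u_1+\dots+u_n+ru_{n+1}),\qquad\rho=\|x-x^\star\|,\qquad s_i=\langle u_i,x-x^\star\rangle=1+\langle u_i,x\rangle\quad(1\le i\le n).$$
Then $\|x^\star\|^2=n+r^2\le2r^2$. Let $\chi(x)=1-\theta(\|x\|/B)$, with $B\ge4r$ chosen below, and define
$$f(x)=\chi(x)\,\theta(4\rho/r)\,F(s)+\frac\lambda2\rho^2,$$
$$f_\xi(x)=f(x)+\Big(\frac ap-1\Big)\chi(x)D(s)-\Big(\frac bq-1\Big)\lambda\langle x^\star,x\rangle .$$
Here $\xi=(a,b)$, where $a\sim\mathrm{Bernoulli}(p)$ and $b\sim\mathrm{Bernoulli}(q)$ are independent. The unique minimizer of $f$ is $x^\star$, and $f^\star=0$.

**Smoothness and variance.** Apply Lemma 2.1 to $G(x)=F(s)$, whose slack is $c_1n$ by Lemma B.1(2). The resulting $\tilde f$ is $C$-smooth and equals $f$ for $\|x\|\le B$.

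For $\|x\|\ge B$ we have $\rho\ge B/2\ge2r$, so $f=\chi G+\lambda\rho^2/2$. The first two derivatives of $\chi$ are bounded by $C/B$ and $C/B^2$. They are supported where $\rho\le3B$, and there $G\le CB^2$ and $\|\nabla G\|\le CB$. Hence $f$ is $C$-smooth everywhere.

By Lemma B.1(4), the gradient of $\chi D$ is bounded by $C$ and is $C$-Lipschitz. The oracle is unbiased, with variance at most
$$\frac Cp+\frac{\lambda^2\|x^\star\|^2}q\le\frac{C+2}p .$$
The last term of $f_\xi$ is linear, so the left side of (1) is at most $(C/p)\|x-y\|^2$. A large enough universal $\ell$ gives Assumption 1.3 and item 1.

**The one-point inequality.** For $\|x\|<B$, item 2 is Lemma 2.1. By Lemma B.1(1), there is a universal $C_0\ge1$ such that, for every $B\ge4r$,
$$\chi G\le C_0\sqrt n\,\rho,\qquad\|\nabla(\chi G)\|\le C_0\sqrt n .$$
Choose $B=4r+16C_0\sqrt n/\lambda$. For $\|x\|\ge B$ we have $\lambda\rho\ge8C_0\sqrt n$, and therefore
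$$\langle\nabla f,x-x^\star\rangle-c_1f-\frac\lambda4\rho^2\ge\frac\lambda4\rho^2-2C_0\sqrt n\,\rho\ge0 .$$
This completes item 2. The same bound on $\lambda\rho$ gives
$$\|\nabla f(x)\|\ge1\quad\text{and}\quad f(x)\ge n\qquad\text{for }\|x\|\ge B. \tag{2}$$

**Simulating the oracle.** We may assume that the method uses exactly $K=\lfloor n/(16p)\rfloor$ rounds. Draw $U$ uniformly. Let $(a_t,b_t)$ be the noise in round $t$, and $J_t=a_1+\dots+a_t$. By Markov's inequality and a union bound, the event
$$J_K\le n/2,\qquad b_1=\dots=b_K=0$$
has probability at least $1-\frac18-\frac1{16}\ge\frac34$. Fix such a noise sequence and the method's random seed. Both are independent of $U$.

Run the method against a simulator. In round $t$, after both points are chosen, the simulator is told $U^\top x$ for each point $x$, and the columns $u_1,\dots,u_{J_t}$. It returns the true values $f(x)$ and $f_\xi(x)$, which depend only on $\|x\|$ and $U^\top x$. As the gradient it returns
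$$\lambda x+H_t(s)\nabla\chi(x)+\chi(x)\sum_{i\le J_t}\partial_iH_t(s)\,u_i,\qquad H_t=F+\Big(\frac{a_t}p-1\Big)D. \tag{3}$$

Treat the output as a point of round $K+1$. Apply Lemma B.2 with $T=2K+1$, $m=n+1$ and $\beta=1/(20B)$. A dimension $d=O(n^4r^2/p)$ suffices. With probability at least $3/4$, every point $x$ of every round $t$ with $\|x\|\le2B$ satisfies
$$|\langle u_i,x\rangle|<1/4\quad\text{for all }i>J_{t-1}. \tag{4}$$

On this event, (3) is the true stochastic gradient. Since $b_t=0$, the quadratic and linear terms of $f_\xi$ together have gradient $\lambda x$. This settles the case $\|x\|>2B$.

If $\|x\|\le2B$, then (4) with $i=n+1$ gives $\rho>r-\frac14>r/2$. So near $x$ the remaining part of $f_\xi$ is $\chi H_t(s)$. By Lemma B.1(5), $\partial_iH_t(s)=0$ for $i>J_{t-1}+1$, and also for $i=J_{t-1}+1$ when $a_t=0$. In both cases it vanishes for $i>J_t$. By induction on $t$, the real and simulated runs coincide.

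**The output.** If $\|\hat x\|\ge B$, use (2). Otherwise (4) gives $\rho>r/2$ and $|s_i-1|<1/4$ for all $J_K<i\le n$. By Lemma B.1(2) and (3),
$$\|\nabla f(\hat x)\|^2=\|\nabla F(s)\|^2+2\lambda\langle\nabla F(s),s\rangle+\lambda^2\rho^2\ge\frac1{400}.$$
Moreover, at least $n/2$ summands of $F(s)$ are at least $1-\Phi(3/4)>1/3$, so $f(\hat x)\ge n/6$.

Both bounds hold together with probability at least $9/16$ over $U$, the noise and the seed. For some fixed $U$ they therefore hold with probability at least $1/2$. This proves item 3. ∎

### B.4 Two runs of SGD

Consider $x^{k+1}=x^k-\gamma^k\nabla f_{\xi^k}(x^k)$. Write $E_k=\mathrm E\operatorname{dist}^2(x^k,\tilde S)$ and $\Delta_k=\mathrm Ef(x^k)-f^\star$.

**First run.** As in Riabinin et al. (2025), bound $\operatorname{dist}(x^{k+1},\tilde S)$ by $\|x^{k+1}-x_p^k\|$ and expand the square. Using Assumptions 1.2 and 1.3 and $\|\nabla f\|^2\le2L(f-f^\star)$, we get for $\gamma^k\le c_1/(2L)$
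$$E_{k+1}\le(1-\gamma^kc_1\mu)E_k-\gamma^kc_1\Delta_k+2\gamma^kc_2+(\gamma^k)^2\sigma^2. \tag{5}$$

If $\mu=0$, take $\gamma^k=R/(\sigma\sqrt K)$ and suppose this is at most $c_1/(2L)$. Summing (5) shows that a uniformly chosen iterate $y\in\{x^0,\dots,x^{K-1}\}$ satisfies
$$\mathrm Ef(y)-f^\star\le\frac{2\sigma R}{c_1\sqrt K}+\frac{2c_2}{c_1}. \tag{6}$$

If $0<\mu\le L$ and $c_2=0$, we use weights as in Lacoste-Julien et al. (2012). Let $k_0=\lceil4L/(c_1^2\mu)\rceil$, $t=k+k_0$ and $\gamma^k=2/(c_1\mu t)$. Multiplying (5) by $(t-1)/\gamma^k$ gives
$$c_1(t-1)\Delta_k\le\frac{c_1\mu}2\big[(t-1)(t-2)E_k-t(t-1)E_{k+1}\big]+\frac{2\sigma^2}{c_1\mu}.$$
Choose $y=x^k$, $k<K$, with probability proportional to $t-1$. These weights sum to at least $K^2/2$, so
$$\mathrm Ef(y)-f^\star\le\frac{\mu k_0^2R^2}{K^2}+\frac{4\sigma^2}{c_1^2\mu K}\le\frac{5\sigma^2}{c_1^2\mu K}\quad\text{for large }K. \tag{7}$$

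**Second run.** Suppose $\mathrm Ef(y)-f^\star\le\Delta$ and $\varepsilon\le\sigma$. Restart SGD at $y$ with $\gamma=\varepsilon^2/(2L\sigma^2)$. Smoothness gives
$$\mathrm Ef(x^{k+1})\le\mathrm Ef(x^k)-\frac\gamma2\mathrm E\|\nabla f(x^k)\|^2+\frac{L\gamma^2\sigma^2}2 .$$
A uniform choice $\hat x$ among the first $K'$ iterates has $\mathrm E\|\nabla f(\hat x)\|^2\le2\Delta/(\gamma K')+\varepsilon^2/2$. This is at most $\varepsilon^2$ for
$$K'=\lceil8L\Delta\sigma^2/\varepsilon^4\rceil. \tag{8}$$

### B.5 Proof of Theorem 2.2 and Corollary 2.3

Fix $c_0=1/(10240\,\ell)$.

*Lower bound.* In Proposition B.3 take $\alpha=80\varepsilon$, $\delta=\ell\alpha/L$ and $r=R/(2\delta)$. Then $\alpha\le\sigma/\ell$ and $r\ge64$. Let
$$n=\left\lfloor\min\left\{r^2,\ \max\Big\{\Big(\frac r{64c_1}\Big)^{2/3},\ \frac{c_2}{c_1\alpha\delta}\Big\}\right\}\right\rfloor\ge1 .$$
The instances are $L$-smooth, with minimizer within distance $R$ of the origin. If $n\le(r/(64c_1))^{2/3}$, their slack is zero. Otherwise it is at most $\alpha\delta c_1n\le c_2$. Since $\alpha/40>\varepsilon$, we get $N(\varepsilon)\gtrsim n\sigma^2/\varepsilon^2$. Substituting $r\asymp LR/\varepsilon$ and $\alpha\delta\asymp\varepsilon^2/L$ gives the claim.

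*Upper bound.* The second run alone, with $y=0$ and $\Delta=LR^2/2$, gives the first entry of the minimum. For the other entry, let $m=(LR/(c_1\varepsilon))^{2/3}\ge1$ and $K=\lceil m\sigma^2/\varepsilon^2\rceil$. The extra hypothesis gives $m\varepsilon^2/\sigma^2\le1/2$, so
$$\frac R{\sigma\sqrt K}\le\frac{c_1}L\cdot\frac{m\varepsilon^2}{\sigma^2}\le\frac{c_1}{2L}.$$
By (6) we may take $\Delta=2m\varepsilon^2/L+2c_2/c_1$. By (8),
$$K+K'\lesssim\frac{\sigma^2}{\varepsilon^2}\Big(m+\frac{Lc_2}{c_1\varepsilon^2}\Big).$$
The corollary follows because $m\le(LR/\varepsilon)^2$ for small $\varepsilon$. ∎

### B.6 Proof of Theorem 2.4

*Lower bound.* Take $\alpha=80\varepsilon$, $\delta=\ell\alpha/L$, and
$$n=\left\lfloor\frac1{c_1}\sqrt{\frac L{128\,\ell\mu}}\right\rfloor\ge\frac1{c_1},\qquad r=64c_1n^{3/2}\ge\sqrt n .$$
The instances of Proposition B.3 are $L$-smooth and have zero slack. Their strong quasar-convexity parameter is $L/(128\ell c_1^2n^2)\ge\mu$. For small $\varepsilon$ we have $\alpha\le\sigma/\ell$ and $2r\delta\le R$. Hence $N(\varepsilon)\gtrsim n\sigma^2/\varepsilon^2$.

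*Upper bound.* Take $K=\lceil\sqrt{L/\mu}\,\sigma^2/(c_1\varepsilon^2)\rceil$ in (7). Then (8) gives $K'\lesssim K$. ∎

### B.7 Proof of Theorem 2.5

The upper bounds are (6) and (7). For the lower bounds, let $R'=R$ if $\mu=0$, and $R'=\sqrt{3072\,\varepsilon/\mu}$ otherwise. Take
$$n=\lceil1/c_1\rceil,\qquad r=64c_1n^{3/2}\in[64\sqrt n,\,128\sqrt n],\qquad\delta=\frac{R'}{2r},\qquad\alpha=\frac{24\varepsilon}{n\delta}.$$
For small $\varepsilon$ we have $R'\le R$ and $\alpha\le\sigma/\ell$. The instances have zero slack and strong quasar-convexity parameter $3072\,\varepsilon/R'^2\ge\mu$.

Their smoothness constant is at most $512\ell\cdot3072\,\varepsilon/R'^2$. This is at most $L$ for small $\varepsilon$ when $\mu=0$, and it equals $512\ell\mu\le L$ otherwise. Since $\alpha\delta n/12=2\varepsilon$, Proposition B.3 yields
$$N_{\rm val}(\varepsilon)\gtrsim\frac{n\sigma^2}{\alpha^2}\asymp\frac{n^3\sigma^2R'^2}{r^2\varepsilon^2}\asymp\frac{\sigma^2R'^2}{c_1^2\varepsilon^2}.$$
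This gives both claims. ∎

## C Proofs from Section 2.4

**Proof of Theorem 2.6.** Let $m=(LR/(c_1\sigma))^{2/3}\ge1$.

*Lower bound.* Take $\alpha=80\varepsilon$, $\delta=\sigma/L$, $r=LR/(2\sigma)$ and $n=\lfloor(r/(64c_1))^{2/3}\rfloor$. The hypothesis gives $r\ge64/\sqrt{c_1}$, so $1\le n\le r^2$ and $n\asymp m$. For small $\varepsilon$ we have $\alpha\le\sigma/\ell$. The instances of Proposition B.3 are then $L$-smooth, satisfy (1), have zero slack, and have their minimizer within distance $R$. They require $\gtrsim m\sigma^2/\varepsilon^2$ rounds.

*Upper bound.* For small $\varepsilon$, (6) with $K=\lceil m\sigma^2/\varepsilon^2\rceil$ gives a point $y$ with expected gap at most $\Delta=2m\sigma\varepsilon/L$. From $y$ we run the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), analyzed as in Li et al. (2021).

Let $M=\lceil2\sigma^2/\varepsilon^2\rceil$, $\gamma=1/(2L\sqrt M)$ and $x^{k+1}=x^k-\gamma v^k$. If $M$ divides $k$, let $v^k$ be the average of $M$ fresh stochastic gradients at $x^k$. Otherwise let
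$$v^k=v^{k-1}+\nabla f_{\xi^k}(x^k)-\nabla f_{\xi^k}(x^{k-1}).$$
Between refreshes, the error $e^k=v^k-\nabla f(x^k)$ is a martingale. By (1),
$$\sum_{k<K'}\mathrm E\|e^k\|^2\le\frac{K'\sigma^2}M+ML^2\gamma^2\sum_{k<K'}\mathrm E\|v^k\|^2=\frac{K'\sigma^2}M+\frac14\sum_{k<K'}\mathrm E\|v^k\|^2 .$$
Smoothness and $L\gamma\le1/2$ give
$$f(x^{k+1})\le f(x^k)-\frac\gamma2\|\nabla f(x^k)\|^2-\frac\gamma4\|v^k\|^2+\frac\gamma2\|e^k\|^2 .$$
Summing, a uniformly chosen iterate $\hat x$ satisfies $\mathrm E\|\nabla f(\hat x)\|^2\le2\Delta/(\gamma K')+\sigma^2/M$. This is at most $\varepsilon^2$ for $K'=\lceil8L\sqrt M\Delta/\varepsilon^2\rceil$. The total number of rounds is at most $K+2K'+M\lesssim m\sigma^2/\varepsilon^2$. ∎
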